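\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\wkto}{\rightharpoonup}

\title{A compactness approach to the semismooth Newton method
in multi-material topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the semismooth Newton method of Clason and Kunisch for
``multi-bang'' control of a coefficient in an elliptic equation and give a
short proof of its local superlinear convergence. By compactness, the Newton
matrices are uniformly invertible near a solution as soon as the
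linearizations at the solution itself are injective. It therefore suffices to
show that a homogeneous linear system has only the trivial solution. Under
each of the original hypotheses this takes a few lines, both when the control
is a potential and when it is a diffusion coefficient.
\end{abstract}

\section{Introduction}

Multi-material topology optimization asks for the best arrangement in a domain
$\Omega$ of materials with given parameters $u_1<\dots<u_d$. In the approach of
Clason and Kunisch \cite{CK16}, an arrangement is a coefficient $u$ in an
elliptic equation with solution $S(u)$, and it is computed from the
regularized problem
\begin{equation}\label{eq:problem}
  \min_u\ \calF(u)+\int_\Omega \Bigl(g(u)+\frac\gamma2u^2\Bigr),
  \qquad \calF(u)=\frac12\norm{S(u)-z}_{L^2}^2 .
\end{equation}
Here $z$ is a target, $\alpha,\gamma>0$, and $g$ is the piecewise affine
interpolant of $t\mapsto\frac\alpha2t^2$ at $u_1,\dots,u_d$, extended by
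$+\infty$ outside $[u_1,u_d]$. Stationary points satisfy
\begin{equation}\label{eq:opt}
  p=-\calF'(u),\qquad u=H(p),
\end{equation}
with a piecewise affine function $H$. The main results of \cite{CK16} state
that a semismooth Newton method for \eqref{eq:opt}, written in terms of state
and adjoint state, converges locally superlinearly. They concern the state
equations
\[
  \left\{\begin{aligned}-\Delta y+uy&=f,\\ \partial_\nu y|_{\partial\Omega}&=0,
  \end{aligned}\right.
  \qquad\text{and}\qquad
  \left\{\begin{aligned}-\nabla\cdot(Gu\,\nabla y)&=f,\\ y|_{\partial\Omega}&=0,
  \end{aligned}\right.
\]
where $G$ is a smoothing operator; see Theorems 4.5 and 4.6 there,
respectively.

The difficulty lies in a uniform bound for the inverses of the Newton
matrices, which are indefinite and need not depend continuously on the iterate.
For the potential problem, this bound is obtained in \cite{CK16} under two
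alternative hypotheses. If the adjoint state is small, the off-diagonal blocks
are inverted uniformly, an auxiliary variational problem is solved on the
inactive set of each iterate, and the Newton step is reconstructed from its
solution and estimated. Under a spectral condition and strict complementarity,
this construction is combined with a proof that the Newton matrix is continuous
in the operator norm. The diffusion problem has its own continuity argument.

Our purpose is to replace all of these steps by one observation: if the uniform
bound fails, then a linearization \emph{at the solution} has a nontrivial
kernel. No Newton step has to be constructed or estimated, and the inactive
sets need not converge. Both theorems follow in full, with slightly weaker
hypotheses.

We briefly indicate where the ingredients come from. In finite dimensions, Qi
and Sun \cite{QS93} used compactness to pass from nonsingularity of all
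generalized Jacobians at a point to a uniform bound nearby.
Proposition~\ref{prop:inverse} below is a function space version of this, and
its proof is of the kind familiar from collectively compact approximation
\cite{Anselone}. Semismoothness of superposition operators and the resulting
convergence argument are well known \cite{HIK02,Ulbrich}; our pointwise proof of
the remainder estimate is in the spirit of Schiela \cite{Schiela}. Multi-bang
and related penalties with linear state equations are treated in
\cite{CK14,CIK16,CDP}. For bilinear problems with box constraints, superlinear
convergence under a second-order sufficient condition and strict
complementarity is shown in \cite{CCM25}; the spectral condition considered
here does not require definiteness. The closest work remains \cite{CK16}, from
which the problems, the method and the hypotheses of Section~\ref{sec:model}
are taken.

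Section~\ref{sec:ssn} reduces superlinear convergence to injectivity for an
equation that contains both model problems. Injectivity is then verified for
the potential problem in Section~\ref{sec:pot} and for the diffusion problem in
Section~\ref{sec:diff}.

\section{Semismooth Newton method}\label{sec:ssn}

Let $\Omega\subset\R^N$, $N\le3$, be a bounded Lipschitz domain. Function spaces
are taken over $\Omega$ unless indicated otherwise. With
$c_i=\frac\alpha2(u_i+u_{i+1})$, define
\[
  I=\bigcup_{i=1}^{d-1}[c_i+\gamma u_i,\,c_i+\gamma u_{i+1}],\qquad
  H'=\tfrac1\gamma\mathbf 1_I,\qquad
  H(q)=u_1+\int_{-\infty}^qH'(t)\,dt .
\]
Then $H:\R\to[u_1,u_d]$ is the function $H_\gamma$ of \cite[(4.2)]{CK16}, and
$H'$ is the Newton derivative used there. Both act pointwise on functions.

Let $X$ be a reflexive Banach space, $Z$ a Banach space and $1<s<\infty$. We
study the equation
\[
  F(x):=\Phi\bigl(x,H(P(x))\bigr)=0,
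\]
where $\Phi=\Phi(x,u)$ and $P$ satisfy
\begin{itemize}
\item[(A1)] $\Phi:X\times L^s\to Z$ and $P:X\to L^\infty$ are continuously
  Fr\'echet differentiable;
\item[(A2)] for each $x\in X$, the partial derivative $\Phi_x(x,H(P(x)))$ is an
  isomorphism and $P'(x)$ is compact.
\end{itemize}
The semismooth Newton iteration is
\begin{equation}\label{eq:newton}
  M(x^k)(x^{k+1}-x^k)=-F(x^k),
\end{equation}
where, with $u=H(P(x))$ and $\theta_x=H'(P(x))$,
\begin{equation}\label{eq:M}
  M(x)e=\Phi_x(x,u)e+\Phi_u(x,u)\bigl(\theta_x\,P'(x)e\bigr).
\end{equation}

Fix a zero $\bar x$ of $F$, and put $\bar p=P(\bar x)$ and $\bar u=H(\bar p)$.
Freezing everything in \eqref{eq:M} at $\bar x$ except for the slope gives, for
$\theta\in L^\infty$, the operator
\[
  M_\theta e=\Lambda e+R(\theta\,Qe),\qquad
  \Lambda=\Phi_x(\bar x,\bar u),\quad R=\Phi_u(\bar x,\bar u),\quad
  Q=P'(\bar x).
\]
Since $H$ is Lipschitz and $0\le\theta_x\le1/\gamma$, assumption (A1) implies
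\begin{equation}\label{eq:freeze}
  \norm{M(x)-M_{\theta_x}}_{\calL(X,Z)}\to0\qquad\text{as }x\to\bar x .
\end{equation}
We begin with the usual remainder estimate.

\begin{lemma}\label{lem:remainder}
Under (A1), we have $\norm{F(x)-M(x)(x-\bar x)}_Z=o(\norm{x-\bar x}_X)$ as
$x\to\bar x$.
\end{lemma}
\begin{proof}
Let $0<t_n:=\norm{x_n-\bar x}_X\to0$, and set $p_n=P(x_n)$, $\theta_n=H'(p_n)$
and
\[
  \rho_n=H(p_n)-H(\bar p)-\theta_n(p_n-\bar p).
\]
The function $H'$ is constant on a small open interval on either side of any
real number. At almost every point of $\Omega$, the convergence $p_n\to\bar p$
therefore gives $\rho_n=0$ for all large $n$. Moreover,
$|\rho_n|\le\frac1\gamma\norm{p_n-\bar p}_{L^\infty}=O(t_n)$. By dominated
convergence, $\rho_n/t_n\to0$ in $L^s$, and thus
\[
  H(p_n)-\bar u=\theta_n\,Q(x_n-\bar x)+o(t_n)\qquad\text{in }L^s .
\]
Differentiability of $\Phi$ now yields
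$F(x_n)=M_{\theta_n}(x_n-\bar x)+o(t_n)$, and \eqref{eq:freeze} completes the
proof.
\end{proof}

To describe the possible weak limits of the slopes $\theta_x$, we introduce the
inactive set and the critical set
\[
  \omega=\{\bar p\in I\},\qquad \omega_0=\{\bar p\in\partial I\}\subset\omega
\]
(denoted by $\omega_\gamma$ and $\partial\omega_\gamma$ in \cite{CK16}), and let
\[
  \Theta=\bigl\{\theta\in L^\infty:\ 0\le\theta\le\tfrac1\gamma
  \text{ a.e. in }\Omega,\quad
  \theta=H'(\bar p)\text{ a.e. in }\Omega\setminus\omega_0\bigr\}.
\]
Every $\theta\in\Theta$ vanishes outside $\omega$, and $\Theta=\{H'(\bar p)\}$
if $|\omega_0|=0$. Our only requirement on the solution is that
\begin{itemize}
\item[(A3)] $M_\theta$ is injective for every $\theta\in\Theta$.
\end{itemize}

\begin{proposition}\label{prop:inverse}
Under (A1)--(A3), there is a $c>0$ such that for all $x$ near $\bar x$, the
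operator $M(x)$ is invertible with $\norm{M(x)^{-1}}_{\calL(Z,X)}\le c$.
\end{proposition}
\begin{proof}
By (A2), $M(x)$ is a compact perturbation of an isomorphism. The Fredholm
alternative says that such an operator is invertible if it is injective. It is
thus enough to find $c$ with $\norm{e}_X\le c\norm{M(x)e}_Z$ for all $e\in X$
and all $x$ near $\bar x$.

If there is none, then there are $x_n\to\bar x$ and $\norm{e_n}_X=1$ with
$M(x_n)e_n\to0$. Writing $\theta_n=\theta_{x_n}$, we get from \eqref{eq:freeze}
that
\begin{equation}\label{eq:almost}
  \Lambda e_n+R(\theta_n\,Qe_n)\to0\qquad\text{in }Z .
\end{equation}
Along a subsequence, $e_n\wkto e$ in $X$ and $\theta_n\wkto\theta$ in $L^s$. The
bounds $0\le\theta_n\le1/\gamma$ pass to the weak limit, and
$\theta_n\to H'(\bar p)$ almost everywhere outside $\omega_0$. Hence
$\theta\in\Theta$. Compactness of $Q$ gives $Qe_n\to Qe$ in $L^\infty$, so that
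$\theta_nQe_n\wkto\theta Qe$ in $L^s$. The weak limit of \eqref{eq:almost} is
therefore $M_\theta e=0$, and $e=0$ by (A3). But then $Qe_n\to0$ in $L^\infty$,
and \eqref{eq:almost} shows that $\Lambda e_n\to0$ in norm. Since $\Lambda$ is an
isomorphism, this contradicts $\norm{e_n}_X=1$.
\end{proof}

\begin{theorem}\label{thm:general}
Under (A1)--(A3), the iteration \eqref{eq:newton} is well defined and converges
superlinearly to $\bar x$ for every $x^0$ in a neighborhood of $\bar x$ in $X$.
\end{theorem}
\begin{proof}
For $x$ near $\bar x$, Proposition~\ref{prop:inverse} and
Lemma~\ref{lem:remainder} show that $x^+=x-M(x)^{-1}F(x)$ exists and satisfies
\[
  \norm{x^+-\bar x}_X\le c\,\norm{M(x)(x-\bar x)-F(x)}_Z=o(\norm{x-\bar x}_X).
\]
In a small ball around $\bar x$, each step thus at least halves the error. The
iterates stay in this ball and converge, and the same estimate gives the
superlinear rate.
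\end{proof}

\section{Model problems}\label{sec:model}

In both problems, $x=(y,w)$ consists of the state and the adjoint state. We take
$X=V\times V$ and $Z=L^s\times L^s$, where the closed subspace
$V\subset W^{2,s}$ carries the boundary condition. For given $f,z\in L^s$, we set
\[
  \Phi(x,u)=(A_uw+y-z,\ A_uy-f),
\]
where $A_u$ is the differential operator of the state equation. The standing
regularity assumptions of \cite[Section 4.2]{CK16} include that
\begin{equation}\label{eq:regularity}
  A_u:V\to L^s\ \text{ is an isomorphism whenever }u_1\le u\le u_d
  \text{ a.e.},
\end{equation}
and this is all that we use of them. It makes the triangular operator
$\Phi_x(x,u)(\eta,\zeta)=(A_u\zeta+\eta,\,A_u\eta)$ an isomorphism, which is the
first half of (A2). For the second half and for (A1), we use the Sobolev and
Rellich theorems in the following form: if $ks>N$, then multiplication is a
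bounded bilinear map $W^{k,s}\times W^{k,s}\to W^{k,s}$, and $W^{k,s}$ embeds
compactly into $L^\infty$.

\subsection{Potential problem}\label{sec:pot}

Here $s=2$ and
\[
  V=\{y\in H^2:\partial_\nu y=0\text{ on }\partial\Omega\},\qquad
  A_u=-\Delta+u,\qquad P(y,w)=-yw .
\]
With these choices, $F(x)=0$ and \eqref{eq:newton} are the optimality system
(4.7) and the Newton step (4.8) of \cite{CK16}. The products
$L^2\times V\to L^2$ and $V\times V\to H^2$ are bounded bilinear maps, and $H^2$
embeds compactly into $L^\infty$. Hence (A1) and (A2) hold.

Let $\bar x=(\bar y,\bar w)$ be a zero of $F$. For $e=(\eta,\zeta)$, we have
$Qe=-(\bar w\eta+\bar y\zeta)$ and $Rv=(v\bar w,v\bar y)$. The equation
$M_\theta e=0$ therefore reads
\begin{equation}\label{eq:kernel}
  \left\{\begin{aligned}
    (1-\theta\bar w^2)\,\eta+B_\theta\zeta&=0,\\
    B_\theta\eta-\theta\bar y^2\zeta&=0,
  \end{aligned}\right.
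  \qquad B_\theta=-\Delta+\bar u+\theta\bar p .
\end{equation}
By Green's formula, $B_\theta:V\to L^2$ is symmetric in the $L^2$ inner product.

The spectral condition of \cite{CK16} refers to the slope
$\bar\theta=H'(\bar p)=\frac1\gamma\mathbf 1_\omega$ and presupposes that
$B=B_{\bar\theta}$ is invertible. (For $u_1>0$ this is automatic: then
$\bar\theta\bar p\ge0$, so $B$ is an injective compact perturbation of
$A_{\bar u}$.) Extending functions on $\omega$ by zero, we define
\[
  T:L^2(\omega)\to L^2,\quad Tv=\gamma^{-1/2}B^{-1}(\bar yv),
  \qquad C=T^*(1-\bar\theta\bar w^2)\,T .
\]
Symmetry of $B$ gives $T^*\varphi=\gamma^{-1/2}(\bar y\,B^{-1}\varphi)|_\omega$.
The following statement contains \cite[Theorem 4.5]{CK16}, where (i) appears in
the stronger form $\norm{\bar w}_{L^\infty(\Omega)}<\sqrt\gamma$.

\begin{theorem}\label{thm:pot}
Let $(\bar y,\bar w)\in V\times V$ solve the optimality system of the potential
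problem, and suppose that either
\begin{itemize}
\item[(i)] $|\bar w|<\sqrt\gamma$ almost everywhere in $\omega$, or
\item[(ii)] $-1\notin\sigma(C)$ and $|\omega_0|=0$.
\end{itemize}
Then for all starting points in a neighborhood of $(\bar y,\bar w)$ in
$V\times V$, the iteration \eqref{eq:newton} is well defined and converges to
$(\bar y,\bar w)$ superlinearly in the norm of $H^2\times H^2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:general}, we only have to show that for $\theta\in\Theta$,
every solution $e=(\eta,\zeta)$ of \eqref{eq:kernel} is zero.

In case (i), we test the first equation with $\eta$ and the second with $\zeta$
and subtract, as is customary for saddle point systems. The terms with
$B_\theta$ cancel, leaving
\[
  \int_\Omega(1-\theta\bar w^2)\,\eta^2+\int_\Omega\theta\,\bar y^2\zeta^2=0 .
\]
Since $\theta\ge0$ and $\theta\bar w^2<1$ almost everywhere, $\eta=0$ and
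$\theta\bar y\zeta=0$. Thus $\theta Qe=0$, so $\Lambda e=0$ and $e=0$.

In case (ii), we have $\theta=\bar\theta$. Put
$v=\gamma^{-1/2}(\bar y\zeta)|_\omega$. The second equation says that $\eta=Tv$,
and the first then says that $\zeta=-B^{-1}\bigl((1-\bar\theta\bar w^2)Tv\bigr)$.
Multiplying by $\gamma^{-1/2}\bar y$ and restricting to $\omega$ gives $v=-Cv$.
Hence $v=0$, and so $\eta=\zeta=0$.
\end{proof}

\subsection{Diffusion problem}\label{sec:diff}

Now let $N<s<\infty$. As in \cite{CK16}, the smoothing operator and its
$L^2$-adjoint are assumed to satisfy $G\in\calL(L^s,W^{1,s})$ and
$G^*\in\calL(W^{1,s},W^{1,s})$. We take
\[
  V=W^{2,s}\cap H^1_0,\qquad A_uy=-\nabla\cdot(Gu\,\nabla y),\qquad
  P(y,w)=-G^*(\nabla y\cdot\nabla w).
\]
Then $F(x)=0$ is the reduced optimality system of
\cite[Section 4.2.2]{CK16}, and \eqref{eq:M} is the Newton matrix used there:
\[
  M(x)\begin{pmatrix}\eta\\ \zeta\end{pmatrix}
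  =\begin{pmatrix}\eta+A_u\zeta-\nabla\cdot(Gv\,\nabla w)\\
  A_u\eta-\nabla\cdot(Gv\,\nabla y)\end{pmatrix},
  \qquad
  v=-\theta_x\,G^*(\nabla w\cdot\nabla\eta+\nabla y\cdot\nabla\zeta).
\]
Since multiplication is bounded on $W^{1,s}$, the bilinear maps
$(u,y)\mapsto A_uy$ from $L^s\times V$ to $L^s$ and $P$ from $V\times V$ to
$W^{1,s}$ are bounded. Together with the compact embedding of $W^{1,s}$ into
$L^\infty$, this gives (A1) and (A2). We obtain \cite[Theorem 4.6]{CK16}, with
injectivity in place of continuous invertibility.

\begin{theorem}\label{thm:diff}
Let $\bar x\in V\times V$ solve the optimality system of the diffusion problem,
and suppose that $|\omega_0|=0$ and that $M(\bar x)$ is injective. Then for all
starting points in a neighborhood of $\bar x$ in $V\times V$, the iteration
\eqref{eq:newton} is well defined and converges to $\bar x$ superlinearly in the
norm of $W^{2,s}\times W^{2,s}$.
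\end{theorem}
\begin{proof}
The only element of $\Theta$ is $\theta=H'(\bar p)$, for which
$M_\theta=M(\bar x)$. Thus (A3) holds, and Theorem~\ref{thm:general} applies.
\end{proof}

We finally note that in both model problems, (A3) also follows from a
second-order condition that requires neither smallness of $\bar w$ nor
$|\omega_0|=0$; compare the coercivity conditions for regularity in
\cite{Ulbrich}. Let $K=Q\Lambda^{-1}R$, which is the reduced Hessian
$\calF''(\bar u)$, and suppose that $\int_\Omega(vKv+\gamma v^2)>0$ for all
nonzero $v\in L^\infty$ vanishing outside $\omega$. If $\theta\in\Theta$ and
$M_\theta e=0$, then $v=\theta Qe$ vanishes outside $\omega$ and
$e=-\Lambda^{-1}Rv$. Hence $Kv=-Qe$ and
\[
  vKv+\gamma v^2=-\theta(1-\gamma\theta)(Qe)^2\le0,
\]
which forces $v=0$ and $e=0$.

\section{Conclusion}

Local superlinear convergence of the multi-bang Newton method follows from
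injectivity of the linearizations at the solution, because the nonsmooth part of
the optimality system enters through a compact operator. This one argument
covers both hypotheses of Clason and Kunisch for the potential problem as well
as their hypothesis for the diffusion problem. Being indirect, it gives no
explicit bound for the inverses or for the radius of convergence. Their
dependence on $\gamma$, which matters for continuation methods, is not addressed
here.

\end{document}
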